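\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm,geometry,natbib}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}

\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[The $\alpha$-Brownian bridge with unknown pinning time]{A phase transition for the $\alpha$-Brownian bridge with unknown pinning time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\noindent
One complete path of an $\alpha$-Brownian bridge determines $\alpha$, provided that the pinning time is known. We show that if the pinning time is unknown, and the process moves on as a Brownian motion afterwards, this remains true exactly when $|\alpha-2|\geq\sqrt2$. For these values a single sequential rule announces the pinning before it occurs. For $|\alpha-2|<\sqrt2$ and a uniformly distributed pinning time, the law of the path is equivalent to Wiener measure and the pinning time cannot be found even in hindsight. We also determine what the maximum likelihood estimator does at a false pinning time. On almost every Brownian path, its finite non-zero limits at the zeros of the path fill the interval $[2-\sqrt2,2+\sqrt2]$, and the limit $a$ occurs on a set of Hausdorff dimension $1-a^2/(4a-2)$. If the pinning level is unknown as well, the critical values become $3\pm\sqrt6$.
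\\[1.5mm] {\bf Keywords:} $\alpha$-Brownian bridge, exceptional times, identifiability, maximum likelihood, random pinning time.
\end{abstract}

\maketitle

\section{Introduction}

Take a standard Brownian motion $W$, a number $\alpha>0$, a time $S\in(0,1)$ and a level $K\in\R$, and let $X$ solve
\begin{equation}\label{sde}
dX_t=dW_t-\alpha\,\frac{X_t-K}{S-t}\,\one_{\{t<S\}}\,dt,\qquad X_0=0.
\end{equation}
Before time $S$ we have
\[
X_t=K-K\Big(1-\frac tS\Big)^\alpha+\int_0^t\Big(\frac{S-t}{S-s}\Big)^\alpha dW_s ,
\]
which tends to $K$ almost surely as $t\uparrow S$ \citep[Lemma 3.1]{bp10}. From then on $X_t=K+W_t-W_S$. Thus $X$ is an $\alpha$-Brownian bridge that is pinned at the point $z=(S,K)$ and then released. We ask whether $\alpha$ can be recovered from the path by someone who is not told when the pinning takes place.

The process goes back to the arbitrage model of \citet{bs90}. \citet{gt14} proposed it as a model for a stock price that is pushed towards a strike price $K$ as an option approaches its maturity $S$. They call the market cautious if $\alpha>1$ and incautious if $\alpha<1$, and they study how reliably the maximum likelihood estimator (MLE) separates the two cases. They reduce the problem to $S=1$ by self-similarity, which presupposes that $S$ is known. An observer who searches a price record for traces of an undisclosed contract does not have this information.

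For known $S$ the theory is well developed. \citet[Theorem 4.1]{bp10} used the strong consistency of the MLE to prove that different values of $\alpha$ give mutually singular laws. The limit distributions of the MLE were found by \citet{bp11}, its bias by \citet{gt14} and a Berry--Esseen bound by \citet{em20}. The work on unknown $S$ that we are aware of treats the ordinary Brownian bridge, $\alpha=1$. \citet{bbe16a,bbe16b} introduced this bridge on a random interval and showed that $S$ is totally inaccessible if it has a continuous density. \citet{louriki19} made $K$ random too, and \citet{glover19} studied optimal stopping. These papers use the fact that for $\alpha=1$ the likelihood of $z$ depends only on the current position. For other values of $\alpha$ it depends on the whole past.

The closest result in spirit concerns a different model. \citet{dm84} added $\varepsilon\sqrt{(t-U)^+}$, with $U$ uniform, to a Brownian motion, and found that the resulting law is absolutely continuous with respect to Wiener measure for $\varepsilon<2$ and singular for $\varepsilon>\sqrt8$. The problem, which is related to Gaussian multiplicative chaos, was settled by \citet{yaskov22,yaskov24}. In that model the log-likelihood is linear in the path. In \eqref{sde} it is quadratic, and detectability turns out not to be monotone in the strength of the drift: a weak pull and a strong pull can both be detected with certainty, but a moderate one cannot.

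In Section \ref{recover} we find all $\alpha$ for which the parameters can be recovered, including the critical values. In Section \ref{false} we describe the limits that the MLE can have when no pinning is present. Section \ref{discussion} contains some open problems, and the proofs are collected in an appendix.

\begin{remark}
We treat a known and an unknown pinning level together. The point $z$ ranges over
\[
\Theta_1=(0,1)\times\{0\}\qquad\text{or}\qquad\Theta_{3/2}=(0,1)\times\R ,
\]
and densities on $\Theta_d$ refer to length and area, respectively. The index $d\in\{1,3/2\}$ is chosen so that the box
\[
B(z,r)=\{(S',K')\in\Theta_d:\ |S'-S|\le r,\ |K'-K|\le\sqrt r\}
\]
has measure of order $r^d$. All statements below hold for both values of $d$.
\end{remark}

\section{Recovering the parameters}\label{recover}

\subsection{The likelihood and the critical interval}

Let $X$ be the canonical process on $C[0,\infty)$, with natural filtration $(\F_t)$. We write $P$ for Wiener measure, $\E$ for expectation under $P$, and $P_{\alpha,z}$ for the law of \eqref{sde}. For $t<S$ put
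\[
I_t(z)=\int_0^t\frac{(X_s-K)^2}{(S-s)^2}\,ds,\qquad
R_t(z)=\frac{(X_t-K)^2}{S-t}-\frac{K^2}{S}-\ln\frac{S}{S-t}.
\]
By Girsanov's theorem and It\^o's formula, $P_{\alpha,z}$ and $P$ are equivalent on $\F_t$ with likelihood ratio
\begin{equation}\label{lik}
L_t(\alpha,z)=\exp\Big(-\frac\alpha2R_t(z)+\frac{\alpha(1-\alpha)}2I_t(z)\Big).
\end{equation}
For every real $\alpha$, formula \eqref{lik} defines a $P$-martingale on $[0,S)$ with mean one. It is maximized by
\begin{equation}\label{mle}
\hat\alpha_t(z)=\frac12-\frac{R_t(z)}{2I_t(z)} .
\end{equation}
For $z=(1,0)$ this is the estimator studied by \citet{gt14}. No stochastic integral appears in \eqref{lik} or \eqref{mle}, so both are defined for all $z$ at once.

Our results are expressed through the function
\[
h(a)=\frac{a^2}{4a-2}\quad\text{for } a>\tfrac12,\qquad h(a)=\infty\quad\text{for } a\le\tfrac12,\ a\neq0,
\]
and the critical interval $\A_d=\{a:h(a)<d\}$, that is,
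\[
\A_1=(2-\sqrt2,\,2+\sqrt2)\approx(0.586,\,3.414),\qquad
\A_{3/2}=(3-\sqrt6,\,3+\sqrt6)\approx(0.551,\,5.449).
\]
Informally, at time $S-r$ the likelihood ratio of the true pinning point has grown to about $r^{-h(\alpha)}$, and it has to compete with about $r^{-d}$ other candidates.

\subsection{Inside the critical interval}

Given a prior distribution $\nu$ on $\Theta_d$, the law of the observed path is
\[
Q_\alpha=\int P_{\alpha,z}\,\nu(dz).
\]

\begin{prop}\label{inside}
Let $\alpha\in\A_d$ and let $\nu$ have a density.
\begin{enumerate}
\item[(a)] $Q_\alpha$ is absolutely continuous with respect to $P$.
\item[(b)] If $\hat S$ is any Borel function of the entire path, then $P_{\alpha,z}(\hat S=S)=0$ for almost every $z\in\Theta_d$.
\item[(c)] Suppose that the density of $\nu$ is positive for $s_0<S<s_1$ and zero elsewhere, where $0\le s_0<s_1\le1$. If $d=3/2$ or $s_0=0$, then $Q_\alpha$ is equivalent to $P$. Otherwise $Q_\alpha$ is equivalent to $P$ conditioned on the path having a zero in $(s_0,s_1)$.
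\end{enumerate}
\end{prop}

In the setting of (c), the laws $Q_\alpha$, $\alpha\in\A_d$, are equivalent to each other, although the laws $P_{\alpha,z}$ are mutually singular for each fixed $z$. No sequence of estimators can therefore be consistent at two different points of $\A_d$. For example, an incautious market with $\alpha=0.6$ and a cautious market with $\alpha=3.4$ produce paths with exactly the same almost sure properties.

\subsection{Outside the critical interval}

Let $\nu_0$ be the distribution on $\Theta_d$ under which $S$ is uniform and, if $d=3/2$, $K$ is an independent standard normal variable. Choose weights $w_b>0$ with sum one, where $b$ runs through the rational numbers and the two endpoints of $\A_d$. In the manner of the change-point statistic of \citet{shiryaev63}, but averaging over future rather than past times, define
\begin{equation}\label{alarm}
Z_t=\sum_bw_b\int_{\{S'>t\}}L_t(b,z')\,\nu_0(dz'),\qquad
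\tau_n=\inf\{t\in\mathbb{Q}_+:Z_t>n\},\qquad S^*=\lim_{n\to\infty}\tau_n .
\end{equation}
The $\tau_n$ are stopping times of $(\F_{t+})$. They involve neither $\alpha$ nor $z$.

\begin{prop}\label{outside}
We have $P(\tau_n<\infty)\le1/n$. For every $\alpha\in(0,\infty)\setminus\A_d$ and every $z\in\Theta_d$, it holds $P_{\alpha,z}$-almost surely that $\tau_n<S$ for all $n$ and that
\[
S^*=S,\qquad X_{S^*}=K,\qquad\lim_{t\uparrow S^*}\hat\alpha_t(S^*,X_{S^*})=\alpha .
\]
In particular, for any prior the laws $Q_\alpha$ with $\alpha\notin\A_d$ are singular with respect to $P$ and to each other.
\end{prop}

In the model of \citet{bbe16b} the process is stopped at $S$, so the pinning is noticed when it happens and the question is whether it comes as a surprise. Their answer for $\alpha=1$ extends as follows.

\begin{cor}\label{surprise}
Let $z$ have a density and let $X$ have law $P_{\alpha,z}$ given $z$. In the usual augmentation of the filtration generated by $X_{t\wedge S}$ and $\one_{\{S\le t\}}$, the time $S$ is totally inaccessible if $\alpha\in\A_d$ and predictable if $\alpha\in(0,\infty)\setminus\A_d$.
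\end{cor}

\section{The MLE at a false pinning time}\label{false}

Suppose now that the data are a Brownian motion, and that the pinning point is selected after inspecting them. The times at which the MLE settles at the value $a$ form the set
\[
\cS_a=\Big\{S\in(0,1):\ (S,X_S)\in\Theta_d,\ \lim_{t\uparrow S}\hat\alpha_t(S,X_S)=a\Big\}.
\]
For $d=1$ only zeros of the path are eligible, and for $d=3/2$ all times are. Nothing is lost by taking $K=X_S$, because \eqref{mle} tends to $0$ whenever $K\ne X_S$. We write $\dim$ for Hausdorff dimension.

\begin{prop}\label{spectrum}
With $P$-probability one the following holds for all real $a\neq0$ simultaneously. The set $\cS_a$ is non-empty if and only if $a$ belongs to the closure of $\A_d$, and in that case
\[
\dim\cS_a=d-\frac{a^2}{4a-2}.
\]
\end{prop}

This is a counterpart for the MLE of the dimension formula for fast times due to \citet{ot74}. The dimension is largest at $a=1$. There it equals $1/2$, the dimension of the zero set, if $d=1$, and it equals $1$ if $d=3/2$.

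By a suitable choice of a zero of one and the same Brownian path, the MLE can thus be made to converge to any prescribed number in $[2-\sqrt2,2+\sqrt2]$, and to no other real number apart from possibly $0$. At the two endpoints, Propositions \ref{outside} and \ref{spectrum} both apply. False pinning times with the correct limit of the MLE then exist, but the rule \eqref{alarm} is not misled by them.

\section{Discussion}\label{discussion}

With an unknown pinning time, the $\alpha$-Brownian bridge has two regimes. Outside the critical interval all parameters are determined by the path. Inside it $\alpha$ and $S$ are not, and this interval contains the boundary $\alpha=1$ between cautious and incautious markets. The bias computed by \citet{gt14} comes from ending the observations before the pinning. The obstacle in Proposition \ref{inside} persists when the whole path is available, and it applies to every estimator.

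Equivalent laws can still be far apart in total variation. It would be useful to know the smallest risk with which $\alpha$ can be estimated inside the critical interval, and how this risk behaves near the endpoints.

Our results concern a continuously observed path. For $\alpha>1/2$ the information grows only like $\ln(1/(S-t))$, so we expect the transition to emerge slowly when the path is sampled on finer and finer grids. We have not studied the error rates for such data.

\section*{Appendix}

Three ideas in the proofs come from the theory of multiplicative cascades and chaos. Studying a likelihood mixture under the tilted law is the method of \citet{lpp95}. The truncated second moment in Lemma \ref{second} is modelled on \citet{berestycki17}. Letting the parameter vary from scale to scale, in order to reach all values at once, is a device used for branching random walks by \citet{ab14}.

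The letter $C$ denotes constants that may change from line to line. Given $z$, we use the logarithmic time $u=-\ln(S-t)$, which starts at $u_0=-\ln S>0$, and write
\[
Y_u=\frac{X_t-K}{\sqrt{S-t}},\qquad J_u=\int_{u_0}^uY_v^2\,dv=I_t(z).
\]
The variables $t$ and $u$ are always related in this way. From \eqref{lik} and \eqref{mle},
\begin{align}
R_t(z)&=Y_u^2-Y_{u_0}^2-(u-u_0)=-\big(2\hat\alpha_t(z)-1\big)J_u,\label{ode}\\
\ln L_t(b,z)&=\big(b\,\hat\alpha_t(z)-b^2/2\big)J_u .\label{quad}
\end{align}
The first two lemmas hold for every continuous path starting at $0$.

\begin{lemma}\label{compare}
Let $b\in\R$, $t<S$, $0<\rho\le1/2$ and $z'\in B(z,\rho e^{-u})$. Then $t<S'$ and
\[
|\ln L_t(b,z')-\ln L_t(b,z)|\le C\sqrt\rho\,\Big(1+\max_{v\le u}Y_v^2\Big),
\]
where $C$ depends only on $b$.
\end{lemma}

\begin{proof}
For $s\le t$ put $v=-\ln(S-s)$ and $\rho_v=\rho e^{v-u}\le 1/2$. Then
\[
\Big|\frac{S'-s}{S-s}-1\Big|\le\rho_v,\qquad\frac{|K'-K|}{\sqrt{S-s}}\le\sqrt{\rho_v},
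\]
and hence, for $p=1,2$,
\[
\Big|\frac{(X_s-K')^2}{(S'-s)^p}-\frac{(X_s-K)^2}{(S-s)^p}\Big|\le\frac{C\sqrt{\rho_v}\,(1+Y_v^2)}{(S-s)^{p-1}} .
\]
The case $p=1$, at $s=0$ and $s=t$, controls the first two terms of $R_t$. The logarithmic term changes by at most $4\rho$. The case $p=2$ controls $I_t$, because $ds/(S-s)=dv$ and $\int_{u_0}^u\sqrt{\rho_v}\,dv\le2\sqrt\rho$.
\end{proof}

\begin{lemma}\label{limit}
Suppose that $\hat\alpha_t(z)\to a\in\R\setminus\{0\}$ as $t\uparrow S$.
\begin{enumerate}
\item[(i)] If $a\le1/2$, then $J_u/u\to\infty$. If $a>1/2$, then
\begin{equation}\label{char}
J_u/u\to1/(2a-1)\qquad\text{and}\qquad Y_u^2/u\to0 .
\end{equation}
\item[(ii)] For each $\gamma<h(a)$ there is a rational $b$ such that, for all large $u$,
\[
L_t(b,z')\ge e^{\gamma u}\qquad\text{for all } z'\in B(z,e^{-u}/u).
\]
\end{enumerate}
Conversely, \eqref{char} with $a>1/2$ implies $\hat\alpha_t(z)\to a$.
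\end{lemma}

\begin{proof}
By \eqref{ode},
\[
J_u'=Y_u^2=u-(2a-1+o(1))J_u+O(1).
\]
If $\kappa>\max(2a-1,0)$, then $(e^{\kappa u}J_u)'\ge e^{\kappa u}(u-C)$ for large $u$, so that $\liminf J_u/u\ge1/\kappa$. In the same way $\limsup J_u/u\le1/\kappa$ if $0<\kappa<2a-1$. This gives the limits of $J_u/u$, and the limit of $Y_u^2/u$ follows from the display. The converse is immediate from \eqref{ode}.

In all cases $u=O(J_u)$, so the display also gives $\max_{v\le u}Y_v^2=O(J_u)$. Lemma \ref{compare} with $\rho=1/u$ and \eqref{quad} yield
\[
\ln L_t(b,z')=\big(ab-b^2/2+o(1)\big)J_u
\]
uniformly in $z'\in B(z,e^{-u}/u)$. Since $(a^2/2)\lim J_u/u=h(a)$, every $b$ close enough to $a$ satisfies (ii).
\end{proof}

\begin{lemma}\label{true}
Let $\alpha>0$. Then $\hat\alpha_t(z)\to\alpha$ almost surely under $P_{\alpha,z}$. If $\alpha>1/2$, then almost surely $Y_u^2=O(\ln u)$ and
\begin{equation}\label{expansion}
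\ln L_t(\alpha,z)=h(\alpha)u+\frac{\alpha(1-\alpha)}{2\alpha-1}M_u+O(\ln u),
\end{equation}
where $M$ is a continuous process with $M_u/u\to0$, $\limsup M_u/\sqrt u=\infty$ and $\liminf M_u/\sqrt u=-\infty$.
\end{lemma}

\begin{proof}
For $K=0$ the first two assertions are known \citep{bp10}. We include the short argument. Under $P_{\alpha,z}$ we have $dY_u=-(\alpha-\frac12)Y_u\,du+d\beta_u$ for a Brownian motion $\beta$. The martingale $M_u=\int_{u_0}^uY_v\,d\beta_v$ has quadratic variation $J_u$, and It\^o's formula gives
\begin{equation}\label{ito}
Y_u^2-Y_{u_0}^2-(u-u_0)=-(2\alpha-1)J_u+2M_u .
\end{equation}
On the event $J_\infty<\infty$ the martingale converges, and then \eqref{ito} gives $Y_u^2=u+O(1)$, a contradiction. So $J_\infty=\infty$, and $\hat\alpha_t(z)=\alpha-M_u/J_u\to\alpha$ by the strong law for martingales.

If $\alpha>1/2$, then $Y$ is an ergodic Ornstein--Uhlenbeck process, and its representation as a time-changed Brownian motion gives $Y_u^2=O(\ln u)$ by the law of the iterated logarithm. Thus $R_t(z)=-u+O(\ln u)$ and, by \eqref{ito}, $J_u=(u+2M_u)/(2\alpha-1)+O(\ln u)$. Inserting this in \eqref{lik} gives \eqref{expansion}. Finally $J_u/u\to1/(2\alpha-1)$ by Lemma \ref{limit}, so the properties of $M$ follow from the law of the iterated logarithm for continuous martingales.
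\end{proof}

For the next lemma, fix $\alpha\in\A_d$, a number $\gamma$ with $0<\gamma<d-h(\alpha)$, and a number $g$ with $h(\alpha)<g<d-\gamma$. Let $\bar Q(dz,d\omega)=\nu_0(dz)P_{\alpha,z}(d\omega)$, and let $G_N$ be the set of pairs $(z,\omega)$ for which
\begin{equation}\label{good}
(X_t-K)^2\le N(S-t)\ln\frac{e}{S-t}\qquad\text{and}\qquad L_t(\alpha,z)\le N(S-t)^{-g}
\end{equation}
for all $t<S$. By Lemma \ref{true}, $\bar Q(G_N)\uparrow1$ as $N\to\infty$.

\begin{lemma}\label{second}
For every interval $D\subset(0,1)$, the measure $A\mapsto\bar Q(G_N,\,S\in D,\,X\in A)$ has a density $f_D$ with respect to $P$, and
\[
\E[f_D^2]\le C|D|^{1+\gamma}.
\]
Here $|D|$ is the length of $D$, and $C$ may depend on $N$ but not on $D$.
\end{lemma}

\begin{proof}
Let $0<\varepsilon\le|D|$. Put $\Lambda_\varepsilon(z)=L_{S-\varepsilon}(\alpha,z)$ if $S>\varepsilon$ and \eqref{good} holds for all $t\le S-\varepsilon$, and put $\Lambda_\varepsilon(z)=0$ otherwise. Let
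\[
\Phi_\varepsilon=\int_{\{S\in D\}}\Lambda_\varepsilon(z)\,\nu_0(dz).
\]
Consider $z$ and $z'$ with $\varepsilon<S\le S'$, and set $t=S-\varepsilon$ and $r=S'-t\in[\varepsilon,1)$. Suppose that $\Lambda_\varepsilon(z)\Lambda_\varepsilon(z')\ne0$. Then \eqref{good} holds at time $t$ for both points. As $r\ln(e/r)$ increases on $(0,1]$, we get $L_t(\alpha,z')\le Nr^{-g}$ and
\begin{equation}\label{close}
|K-K'|\le2\sqrt{Nr\ln(e/r)} .
\end{equation}
The product therefore vanishes unless \eqref{close} holds. Moreover, conditioning on $\F_t$ and using the martingale property of $L(\alpha,z')$,
\[
\E[\Lambda_\varepsilon(z)\Lambda_\varepsilon(z')]
\le\E\big[L_t(\alpha,z)\,\one_{\{L_t(\alpha,z')\le Nr^{-g}\}}\,L_{S'-\varepsilon}(\alpha,z')\big]\le Nr^{-g}.
\]
For either value of $d$, the set of $K'$ satisfying \eqref{close} has probability at most $Cr^{d-1}\ln(e/r)$ under $\nu_0$. Since $r\le2|D|$ for $S,S'\in D$, symmetry gives
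\[
\E[\Phi_\varepsilon^2]\le C|D|\int_0^{\min(2|D|,1)}r^{d-1-g}\ln(e/r)\,dr\le C|D|^{1+\gamma}.
\]

It remains to let $\varepsilon\to0$. If $X$ solves \eqref{sde}, let $X^\varepsilon$ agree with $X$ up to time $S-\varepsilon$ and have the increments of $W$ afterwards. The law of $X^\varepsilon$ is $L_{S-\varepsilon}(\alpha,z)\cdot P$. As $\varepsilon\to0$, $X^\varepsilon$ tends to $X$ uniformly, and the indicator that \eqref{good} holds up to time $S-\varepsilon$ tends to that of $G_N$. For bounded continuous $\varphi$, dominated convergence now gives
\[
\Big|\int_{G_N\cap\{S\in D\}}\varphi(X)\,d\bar Q\Big|=\lim_{\varepsilon\to0}\big|\E[\varphi\,\Phi_\varepsilon]\big|\le\big(C|D|^{1+\gamma}\,\E[\varphi^2]\big)^{1/2}.
\]
By the Riesz representation theorem, the integral on the left equals $\E[\varphi f_D]$ for some $f_D$ with the stated bound. Bounded continuous functions determine finite signed measures, so $f_D$ is the required density.
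\end{proof}

\begin{proof}[Proof of Proposition \ref{inside}]
(a) Take $D=(0,1)$ in Lemma \ref{second} and let $N\to\infty$. This shows that every $P$-null set is $P_{\alpha,z}$-null for almost every $z$.

(b) Divide $(0,1)$ into intervals $D_1,\dots,D_n$ of length $1/n$. By the Cauchy--Schwarz inequality,
\[
\bar Q(G_N,\,\hat S=S)\le\sum_{i=1}^n\E\big[f_{D_i}\one_{\{\hat S\in D_i\}}\big]\le\Big(\sum_{i=1}^n\E[f_{D_i}^2]\Big)^{1/2}\le Cn^{-\gamma/2}.
\]
Let $n\to\infty$ and then $N\to\infty$.

(c) For $0<\varepsilon\le1$ put $Q^\varepsilon=\int_{\{S<\varepsilon\}}P_{\alpha,z}\,\nu_0(dz)$. We first show that $Q^\varepsilon$ is equivalent to $P$. By (a) it has a density $q_\varepsilon$. This density can be taken $\F_\varepsilon$-measurable, since under each law in the mixture the increments after time $\varepsilon$ form a Brownian motion independent of $\F_\varepsilon$. The map $\omega\mapsto\varepsilon^{-1/2}\omega(\varepsilon\,\cdot)$ preserves $P$ and sends $P_{\alpha,(S,K)}$ to $P_{\alpha,(S/\varepsilon,K/\sqrt\varepsilon)}$. It therefore sends $Q^\varepsilon$ to a measure equivalent to $Q^1$, so that
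\[
P(q_\varepsilon>0)=P(q_1>0)>0 .
\]
As $q_\varepsilon\le q_1$ almost surely, the events $\{q_\varepsilon>0\}$ agree up to null sets. They thus agree with $\limsup_n\{q_{1/n}>0\}\in\F_{0+}$, and have probability one by Blumenthal's law.

Now let $\sigma=\inf\{t\ge s_0:X_t=0\}$ if $d=1$, and $\sigma=s_0$ if $d=3/2$. We have $Q_\alpha(\sigma<s_1)=1$. In view of (a), it suffices to show that $Q_\alpha(A)=0$ implies $P(A,\,\sigma<s_1)=0$. On $\{\sigma<S\}$ the law $P_{\alpha,z}$ has density $L_\sigma(\alpha,z)>0$ on $\F_\sigma$, and given $\F_\sigma$ the increments after $\sigma$ have law $P_{\alpha,(S-\sigma,K-X_\sigma)}$. Let $A^X$ be the set of paths which, attached to $X$ at time $\sigma$, produce an element of $A$. Then
\[
0=Q_\alpha(A)\ge\E\Big[\int_{\{S>\sigma\}}L_\sigma(\alpha,z)\,P_{\alpha,(S-\sigma,K-X_\sigma)}(A^X)\,\nu(dz)\Big].
\]
For almost every path with $\sigma<s_1$ it follows that $Q^{s_1-\sigma}(A^X)=0$, and hence that $P(A^X)=0$. The strong Markov property gives $P(A,\,\sigma<s_1)=0$.
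\end{proof}

\begin{proof}[Proof of Proposition \ref{outside}]
Each process $L_t(b,z')\one_{\{t<S'\}}$ is a non-negative $P$-supermartingale starting at one, and so is $Z$. The maximal inequality gives $P(\tau_n<\infty)\le1/n$, and thus $P(S^*<\infty)=0$. For $t<S$ the event $\bigcap_n\{\tau_n<t\}$ is a $P$-null set in $\F_t$, and is therefore $P_{\alpha,z}$-null. Hence $S^*\ge S$ almost surely under $P_{\alpha,z}$.

We show that $Z$ is almost surely unbounded on the rationals in $[0,S)$. Note that $\nu_0(B(z,r))\ge cr^d$ for small $r$, where $c=c(z)>0$.

If $h(\alpha)>d$, choose $\gamma\in(d,h(\alpha))$. By Lemmas \ref{true} and \ref{limit}(ii), there is a rational $b$ such that for large $u$
\[
Z_t\ge c\,w_b\,(e^{-u}/u)^d\,e^{\gamma u},
\]
and this tends to infinity.

If $h(\alpha)=d$, keep only $b=\alpha$ and $z'\in B(z,e^{-u}/2)$ in \eqref{alarm}. Lemmas \ref{compare} and \ref{true} give
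\[
\ln Z_t\ge-du+\ln L_t(\alpha,z)-O(\ln u)=\frac{\alpha(1-\alpha)}{2\alpha-1}M_u-O(\ln u).
\]
The coefficient of $M_u$ is non-zero, since $1$ is not an endpoint of $\A_d$. By Lemma \ref{true} and the continuity of $M$, the right-hand side is unbounded above along rational $t$.

In both cases $\tau_n<S$ for all $n$, so $S^*=S$. The remaining assertions follow from $X_S=K$ and Lemma \ref{true}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{surprise}]
If $\alpha\notin\A_d$, the times $\tau_n$ are smaller than $S$. They can thus be computed from the stopped path, and they announce $S$.

Let $\alpha\in\A_d$ and let $\tau$ be a predictable time. It is also predictable in the progressive enlargement of the filtration of $X$ by $S$, which is a larger filtration. Every predictable process of this enlargement agrees on $[0,S]$ with a process that is predictable for the augmented filtration of $X$ \citep[Chapter IV]{jeulin80}. Let $U$ correspond in this way to $\one_{\{t\ge\tau\}}$. On $\{\tau=S\}$ we have $S=\inf\{t:U_t=1\}$, and the right-hand side is almost surely equal to a Borel function of $X$. By Proposition \ref{inside}(b), the event $\{\tau=S\}$ has probability zero.
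\end{proof}

\begin{proof}[Proof of Proposition \ref{spectrum}]
\emph{Step 1: the upper bound.} Fix a rational $b$, a rational $\gamma>0$ and an integer $\ell\geq1$. For $n\ge2$ choose a set $\Gamma_n\subset\Theta_d$ of at most $C(ne^n)^d$ points which meets $B(z,e^{-n}/n)$ for every $z\in\Theta_d$ with $|K|\le\ell$. Call $z'\in\Gamma_n$ marked if $\sup_{t<S'}L_t(b,z')\ge e^{\gamma n}$. This has probability at most $e^{-\gamma n}$. By Markov's inequality and the Borel--Cantelli lemma, almost surely, for every $(b,\gamma,\ell)$, there are at most $n^4e^{(d-\gamma)n}$ marked points for all large $n$.

Let $a\ne0$, $S\in\cS_a$ and $\gamma<h(a)$. By Lemma \ref{limit}(ii) there are $b$ and $\ell$ such that, for all large $n$, $S$ is within $e^{-n}$ of the time coordinate of a marked point of $\Gamma_n$. If $h(a)>d$ we may take $\gamma>d$. Then there are eventually no marked points, so $\cS_a$ is empty. If $h(a)\le d$, the coverings give $\dim\cS_a\le d-\gamma$, and we let $\gamma\uparrow h(a)$.

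\emph{Step 2: the lower bound for one value $\alpha\in\A_d$.} We use the notation of Lemma \ref{second}. Let $\pi(\omega,dz)$ be the conditional law of $z$ given $X=\omega$ under $\bar Q$, and let $q_1>0$ be the density from the proof of Proposition \ref{inside}(c). Define random measures on $(0,1)$ by
\[
\mu_N(D)=q_1(\omega)\,\pi\big(\omega,\{z:S\in D,\ (z,\omega)\in G_N\}\big).
\]
By Lemma \ref{true}, $S\in\cS_\alpha$ almost surely under $\bar Q$, and the law of $X$ under $\bar Q$ is equivalent to $P$. Hence, $P$-almost surely, every $\mu_N$ is carried by $\cS_\alpha$, and $\mu_N\ne0$ for large $N$. Also $\mu_N(D)=f_D$ almost surely. Summing over the dyadic intervals $D$ of length $2^{-n}$,
\[
\E\big[(\mu_N\otimes\mu_N)\{|s-s'|\le2^{-n}\}\big]\le3\sum_D\E[f_D^2]\le C2^{-\gamma n}.
\]
Thus $\iint|s-s'|^{-\gamma'}\mu_N(ds)\mu_N(ds')$ is almost surely finite for $0<\gamma'<\gamma$. Since $\gamma<d-h(\alpha)$ was arbitrary, Frostman's energy criterion gives $\dim\cS_\alpha\ge d-h(\alpha)$ almost surely. By scaling, the same holds for $\cS_\alpha\cap(0,1/n)$ for all $n$.

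Condition \eqref{char} involves only an arbitrarily short stretch of the path before $S$. Let $V$ be the event that $X$ has a zero in $(1/3,2/3)$, so that $P(V)=1/2$ by the arcsine law. The strong Markov property at the first zero after $1/3$ shows that
\begin{equation}\label{middle}
\dim\big(\cS_\alpha\cap[1/3,2/3]\big)\ge d-h(\alpha)\qquad\text{almost surely on }V .
\end{equation}

\emph{Step 3: a finite range of scales.} Let $b\in\A_d$ and $\varepsilon\in(0,1)$, let $k\ge2$ be an integer, and put $\delta=e^{-k}$. Let $F=F(b,\varepsilon,k)$ be the closed set of those $s\in[1/3,2/3]$ for which $(s,X_s)\in\Theta_d$ and
\begin{equation}\label{block}
\max_{t\le s}\frac{(X_t-X_s)^2}{s-t+\delta}\le\varepsilon k,\qquad
\Big|\int_0^s\frac{(X_t-X_s)^2}{(s-t+\delta)^2}\,dt-\frac k{2b-1}\Big|\le\varepsilon k .
\end{equation}
In the logarithmic time of the point $(s,X_s)$, the maximum is $\sup_uY_u^2/(1+e^{u-k})$, and the integral is
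\[
\int_{u_0}^\infty\frac{Y_u^2\,du}{(1+e^{u-k})^2}=J_k+O\Big(\int_{u_0}^\infty Y_u^2e^{-|u-k|}\,du\Big).
\]
By \eqref{char}, each $s\in\cS_b\cap[1/3,2/3]$ therefore lies in $F(b,\varepsilon,k)$ for all large $k$. By \eqref{middle}, almost surely on $V$ some intersection $\bigcap_{k\ge k'}F(b,\varepsilon,k)$ has dimension greater than $(1-\varepsilon)(d-h(b))$. It follows that for all large $k$ the set $F$ cannot be covered by
\[
m=m(b,\varepsilon,k)=\big\lceil e^{(1-\varepsilon)(d-h(b))k}\big\rceil
\]
intervals of length $\delta$.

Let $\sigma_1$ be the first point of $F\cup[1,\infty)$, and let $\sigma_{i+1}$ be its first point in $[\sigma_i+\delta,\infty)$. The conditions defining $s\in F$ involve only the path up to time $s$, so the $\sigma_i$ are finite stopping times. The pieces
\begin{equation}\label{pieces}
\big(\delta^{-1/2}(X_{\sigma_i+\delta t}-X_{\sigma_i})\big)_{0\le t\le1},\qquad i\ge1,
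\end{equation}
are thus independent Brownian motions. If $\sigma_m>2/3$, then $F$ is covered by fewer than $m$ intervals of length $\delta$. Consequently, for any finite set $\mathcal B\subset\A_d$, any $\varepsilon$ and all large $k$,
\begin{equation}\label{enough}
P(\sigma_m\le2/3\text{ for every }b\in\mathcal B)\ge\frac38,\qquad\sum_{b\in\mathcal B}\frac{16}{m(b,\varepsilon,k)}\le\frac18 .
\end{equation}
By a diagonal choice, there are $k_0\geq2$, non-empty finite sets $\mathcal B_k$ increasing to $\A_d\cap\mathbb Q$ and numbers $\varepsilon_k\downarrow0$ such that \eqref{enough} holds with $(\mathcal B_k,\varepsilon_k)$ for every $k\ge k_0$.

\emph{Step 4: one event for all values.} For $k_0\le k\le n$ we define Borel sets $H_{k,n}\subset C[0,1]$ by backward recursion, starting from $H_{n,n}=C[0,1]$. A path belongs to $H_{k,n}$ if the following holds for every $b\in\mathcal B_k$, with $\varepsilon=\varepsilon_k$: we have $\sigma_m\le2/3$, and at least $m/8$ of the first $m$ pieces \eqref{pieces} belong to $H_{k+1,n}$. This condition involves only the path on $[0,1]$.

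Suppose that $P(H_{k+1,n})\ge1/4$. By Chebyshev's inequality, the probability that fewer than $m/8$ of the first $m$ pieces belong to $H_{k+1,n}$ is at most $16/m$. A union bound and \eqref{enough} give $P(H_{k,n})\ge1/4$, so this inequality holds for all $k\le n$. The sets $H_{k,n}$ decrease in $n$. Their intersections $H_k=\bigcap_nH_{k,n}$ have probability at least $1/4$. They satisfy the same recursion, because only finitely many pieces occur at each step.

We claim that for every path in $H_{k_0}$ and every $a$ in the closure of $\A_d$, the set $\cS_a$ is non-empty and has dimension at least $d-h(a)$. This will complete the proof. Indeed, the event that $(\sqrt n\,X_{t/n})_{t\le1}\in H_{k_0}$ for infinitely many $n$ lies in $\F_{0+}$ and has probability at least $1/4$, hence one, and \eqref{mle} is invariant under Brownian scaling.

\emph{Step 5: proof of the claim.} Choose $b_k\in\mathcal B_k$ with $b_k\to a$. Put
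\[
r_{k_0}=1,\qquad r_{k+1}=e^{-k}r_k,\qquad n_k=\lceil m(b_k,\varepsilon_k,k)/8\rceil .
\]
Starting from $[0,1]$, the recursion with $b=b_k$ produces a tree of closed intervals. An interval of level $k$ has length $r_k$, the rescaled path on it belongs to $H_k$, and it contains $n_k$ intervals of level $k+1$ with disjoint interiors. Give each interval of level $k$ the mass $1/(n_{k_0}\cdots n_{k-1})$. We have
\[
\frac{\ln(n_{k_0}\cdots n_{k-1})}{\ln(1/r_k)}\to d-h(a),\qquad\frac{\ln r_{k+1}}{\ln r_k}\to1,
\]
and an interval of length at most $r_k$ meets at most three intervals of level $k$. By the mass distribution principle, the limit points of the branches of the tree form a non-empty set of dimension at least $d-h(a)$.

It remains to show that each such limit point $S$ belongs to $\cS_a$. Let $t_k$ be the left endpoints of the intervals on its branch. Since $t_{k+1}-t_k\in[r_k/3,2r_k/3]$, we have $S\in(0,1)$ and $r_k/3\le S-t_k\le r_k$. If $d=1$, then $X_{t_k}=0$ for all $k$, and so $X_S=0$. Thus $z=(S,X_S)\in\Theta_d$.

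For $t\in[t_k,t_{k+1}]$ write $x=t_{k+1}-t+r_{k+1}$. Then $x/3\le S-t\le x$ and $x-(S-t)\le r_{k+1}\le x$. After rescaling, \eqref{block} reads
\begin{equation}\label{scaled}
(X_t-X_{t_{k+1}})^2\le\varepsilon_kkx,\qquad
\Big|\int_{t_k}^{t_{k+1}}\frac{(X_t-X_{t_{k+1}})^2}{x^2}\,dt-\frac k{2b_k-1}\Big|\le\varepsilon_kk .
\end{equation}
The first inequality, applied at the left endpoints of the later levels, gives
\[
|X_S-X_{t_{k+1}}|\le\sum_{j>k}(\varepsilon_jjr_j)^{1/2}\le C(\varepsilon_kkr_{k+1})^{1/2}.
\]
Combining these bounds, we find for $t\in[t_k,t_{k+1}]$ that
\[
\frac{(X_t-X_S)^2}{S-t}\le C\varepsilon_kk,\qquad
\Big|\frac{(X_t-X_S)^2}{(S-t)^2}-\frac{(X_t-X_{t_{k+1}})^2}{x^2}\Big|\le C\varepsilon_kk\,\frac{r_{k+1}^{1/2}}{x^{3/2}} .
\]
The last expression has integral at most $C\varepsilon_kk$ over $x\ge r_{k+1}$. By \eqref{scaled},
\[
I_{t_{k+1}}(z)-I_{t_k}(z)=\Big(\frac1{2a-1}+o(1)\Big)k .
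\]
On $[t_k,t_{k+1}]$ we have $u=(1+o(1))k^2/2$ and $Y_u^2=o(k)$. Summing over $k$ and using the monotonicity of $I_t(z)$, we obtain \eqref{char}. By Lemma \ref{limit}, $S\in\cS_a$.
\end{proof}

\end{document}
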